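\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}
\setlist[enumerate]{label=(\alph*),font=\upshape,itemsep=0pt}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Wi}{\mathbb{W}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Cost}{\mathrm{Cost}}
\newcommand{\Pay}{\mathrm{Pay}}

\title{A Sharp Budget Threshold for Exploiting Naive Time-Inconsistent Agents under Noisy Progress and Quadratic Effort Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reward programs for study, exercise, or work rarely observe effort. They observe progress, which also reflects luck. This paper determines when such a program can exploit a naive time-inconsistent agent. We add Brownian noise of intensity $\sigma$ to the progress-based task model of Akagi et al., with quadratic effort cost and replanning at arbitrarily short intervals. We optimize over all deterministic contracts whose payments are nonnegative and total at most $R$. If payments depend on progress alone, we show that, for every discount function, the agent's expected total effort cost is bounded independently of the horizon $T$. If the contract may also offer choices, then generalized hyperbolic discounting $(1+\lambda u)^{-k}$ has the sharp threshold
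\[
R^*=2\sigma^2\inf_{v>0}\frac{v^{k+1}}{(v-1+e^{-v})^{k}}.
\]
For $R\le R^*$, no contract makes the expected effort cost exceed the expected payment. For $R<R^*$, the optimal expected progress is of order $T^{1/(2k+2)}$. For $R>R^*$, it is of order $T$, and it suffices to let the agent choose the date of one test. The threshold is $4\sigma^2$ for hyperbolic discounting and zero for $k<1$. We also determine the corresponding threshold for $\beta$--$\delta$ discounting.
\end{abstract}

\section{Introduction}
A school, an employer, or a health program that wants to sustain effort for a long time usually has a limited reward budget. It also has limited information: test scores, sales, and body weight move with effort, but also with chance. Such a designer would like to know how much progress the budget can buy. A regulator would like to know whether some design can make participants bear costs far greater than anything they will be paid.

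These questions depend on how the agent discounts the future. Under non-exponential discounting, the agent's ranking of plans changes as time passes \cite{strotz}. A \emph{naive} agent does not foresee the change, and may work today for the sake of a plan that it will drop tomorrow \cite{akerlof,or99}. Kleinberg and Oren \cite{ko} turned this into a design problem on task graphs. They also raised the issue of \emph{exploitative} rewards, which motivate an agent who never collects them.

Akagi et al.\ \cite{source} recently gave explicit answers for \emph{progress-based tasks} in continuous time under generalized hyperbolic discounting. They optimized a single goal and found a sufficient condition under which an exploitative goal does not help. They also optimized schedules of independent stages. For quadratic cost, budget $R$, and horizon $T$, the progress under such schedules increases to $\sqrt{RT}$ as the stages become shorter.

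That analysis leaves two issues open. It covers two particular families of interventions, so it does not say whether some other intervention exploits the agent. It also assumes that effort determines progress exactly, and its authors list uncertainty among the limitations of their model. We address the two issues together for quadratic cost. Progress is effort plus Brownian noise of intensity $\sigma$, effort is hidden, and the designer may use any deterministic contract with nonnegative payments and budget $R$. The agent replans on a time grid, and our bounds hold uniformly as the grid is refined.

Our first contribution concerns contracts in which payments depend only on the progress path. These include goals, milestones, reward schedules, and deadlines that move with performance. Without noise, such a contract can keep a naive agent working at constant speed for a single prize. We prove that any positive amount of noise rules this out. For every discount function, the expected total effort cost is at most a constant that depends only on $R$ and $\sigma$ (Theorem~\ref{thm:nochoice}).

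Our second and main contribution concerns contracts that also let the agent make choices. Under generalized hyperbolic discounting with exponent $k$, we find the exact budget $R^*$ at which exploitation becomes possible (Theorem~\ref{thm:main}). Up to $R^*$, every contract pays for the effort that it induces, in expectation. Above $R^*$, a fixed budget induces effort and progress that grow linearly in $T$. For hyperbolic discounting, $R^*=4\sigma^2$. We also find the threshold for $\beta$--$\delta$ discounting (Theorem~\ref{thm:qh}).

Our third contribution is the growth rate of the optimal expected progress under generalized hyperbolic discounting. It is $\Theta(T^{1/(2k+2)})$ for $R<R^*$ and $\Theta(T)$ for $R>R^*$. For a hyperbolic agent, an arbitrarily small increase in the budget can therefore change the optimum from order $T^{1/4}$ to order $T$. Both orders are attained by contracts in which the only choice is when to apply for a prize.

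Section~2 discusses earlier work. Section~3 sets up the model, and Section~4 describes the agent's behavior. Sections~5 and~6 treat contracts without and with choices. Section~7 concludes, and the proofs are collected in Section~8.

\section{Related Work}
\paragraph{Time-inconsistent planning and intervention design.}
In the graph model of \cite{ko}, finding motivating subgraphs and placing rewards are computationally hard \cite{tang,albers}; see \cite{belova} for recent work on guiding such agents. The cost ratio of a naive agent can be exponential in the size of the graph, whereas that of a sophisticated agent is at most its bias parameter \cite{kor}. In these models, rewards can be attached to the agent's actions themselves. Here they can be attached only to a noisy record of effort and to declared choices.

\paragraph{Progress-based tasks.}
These tasks were studied in discrete time in \cite{akagi24}, in continuous time with quadratic cost in \cite{akagi25}, and for general power costs and generalized hyperbolic discounting in \cite{source}. We take the task, the naive replanning rule, and the design objective from this line of work. All three papers assume deterministic progress.

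\paragraph{Contracts for naive agents.}
The idea of offering an option that the agent expects to take, but does not take, is well established \cite{es,hk,gz,by}. O'Donoghue and Rabin showed that additional options can cause procrastination \cite{or01}, and that a naive agent may pay for the early stages of a project that it never finishes \cite{or08}. Our constructions use these ideas.

The closest work on exploitation with hidden effort assumes quasi-hyperbolic discounting. Englmaier, Fahn, and Schwarz \cite{efs} show that a menu of a real and a virtual contract keeps a naive worker below the outside option, even when effort is not contractible. Y{\i}lmaz \cite{yilmaz} studies a repeated moral hazard model in which a principal who implements high effort gains nothing from naivete. In our model, whether exploitation is possible depends on the ratio of the budget to the noise variance. To our knowledge, this threshold, the growth rates, and the bound for contracts without choices are new.

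\paragraph{Continuous-time models of hidden effort.}
Brownian output with a hidden drift is the standard model of dynamic moral hazard \cite{hm,sannikov}; for a recent application to project progress, see \cite{bct}. Hern\'andez and Possama\"i \cite{hp} treat sophisticated time-inconsistent agents. We use the known identification of quadratic drift cost with relative entropy \cite{follmer}, which H\'ebert \cite{hebert} applied to contract design. The second half of the proof of Theorem~\ref{thm:nochoice} is an elementary discrete version of the invariance of BMO martingales under a change of measure \cite{kazamaki}.

\section{Model Definition}
\subsection{Progress-based Task with Noise}
The agent chooses an adapted, real-valued effort rate $w_t$ and incurs cost at rate $w_t^2$. Its progress is
\[
X_t=\int_0^t w_s\,ds+\sigma B_t\qquad(0\le t\le T),
\]
where $B$ is a standard Brownian motion and $\sigma>0$. Both parties observe $X$, and only the agent knows $w$. Unlike in \cite{source}, progress can decrease and effort may have either sign.

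The horizon consists of $N$ periods of length $h=T/N\le1$, numbered $0,\dots,N-1$. The \emph{record} of period $i$ is the path $\xi_i(s)=(X_{ih+s}-X_{ih})/\sigma$ for $s\in[0,h]$. We write $Y_i=\xi_i(h)$, so that $X_T=\sigma\sum_iY_i$.

\subsection{Cost Function}
Under zero effort, a record has the Wiener law $\Wi$. By F\"ollmer's theorem \cite{follmer}, the least expected cost of giving it the law $Q$ is $2\sigma^2\KL(Q\|\Wi)$, and an adapted effort attains this cost when it is finite. Here $\KL$ is relative entropy. We therefore describe the effort in a period by the law of the record. We measure costs and payments in units of $2\sigma^2$. Thus the cost of period $i$ is $c_i=\KL(Q\|\Wi)$, and the budget $R>0$ becomes
\[
r=\frac{R}{2\sigma^2}.
\]

\subsection{Contracts}
At the start of period $i$, the agent announces a \emph{choice} $a_i$ from a finite set $\mathcal A$. It then produces the record $\xi_i$ and receives a payment $p_i$. The \emph{history} at period $i$ is $(a_j,\xi_j)_{j<i}$.

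A \emph{contract} consists of the set $\mathcal A$ and Borel functions $p_i=p_i(a_0,\xi_0,\dots,a_i,\xi_i)\ge0$ such that $\sum_ip_i\le r$ always holds. The agent knows the entire contract from the outset, and the designer never changes it. A contract is \emph{without choices} if $|\mathcal A|=1$. We write $P_i=\sum_{j<i}p_j$ for the amount already paid.

\subsection{Discount Function}
A \emph{discount function} is a non-increasing map $\gamma:[0,\infty)\to(0,1]$ with $\gamma(0)=1$. Costs and payments that lie $m$ periods ahead receive the weight $d_m=\gamma(mh)$. We use this notation for all real $m\ge0$. Our main case is generalized hyperbolic discounting \cite{lp},
\begin{equation}\label{eq:ghyp}
\gamma(u)=(1+\lambda u)^{-k},\qquad k=\mu/\lambda,\qquad \lambda,\mu>0.
\end{equation}
Hyperbolic discounting is the case $k=1$.

\subsection{Agent Behavior Model}
A \emph{plan} is a Borel rule that assigns a choice and a law of the record to the current history and to each later one. At a history of period $i$, define
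\begin{equation}\label{eq:Phi}
\Phi_i(m)=\max_{\text{plans}}\ \E^{\mathrm{plan}}\sum_{n=0}^{N-1-i}d_{m+n}\,(p_{i+n}-c_{i+n}).
\end{equation}
This is the perceived value of the rest of the contract when it is viewed from a distance of $m$ periods. In period $i$, the agent finds a plan that attains $\Phi_i(0)$, follows it for one period, and plans again. This is the rule of \cite{source}, with the infinitesimal step replaced by $h$ and delays rounded down to multiples of $h$. Ties are broken by a Borel rule, and all our bounds hold for every such rule.

We write $\E$ for expectation under the resulting behavior, and $\E_i$ for its conditional version given the history at period $i$. In the original units, let
\[
\Cost=\E\int_0^Tw_t^2\,dt=2\sigma^2\,\E\sum_ic_i,\qquad \Pay=2\sigma^2\,\E\sum_ip_i\le R.
\]
We say that a contract \emph{exploits} the agent if $\Cost>\Pay$. The designer maximizes $\E X_T$. By the Cauchy--Schwarz inequality,
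\begin{equation}\label{eq:CS}
\E X_T\le\sqrt{T\cdot\Cost}.
\end{equation}

\section{Properties of the Model}
\subsection{Recursive Formula for the Agent's Behavior}
Problem \eqref{eq:Phi} can be solved by backward induction for any contract.

\begin{lemma}\label{lem:rec}
Let $W_N^m=0$, and for $i<N$ define
\begin{equation}\label{eq:rec}
g_i^m=p_i+\frac{d_{m+1}}{d_m}W_{i+1}^{m+1},\qquad
W_i^m=\max_{a_i\in\mathcal A}\ \log\int \exp(g_i^m)\,\Wi(d\xi_i).
\end{equation}
Then $\Phi_i(m)=d_mW_i^m$, and both $g_i^m$ and $W_i^m$ lie in $[0,r-P_i]$. An optimal plan takes, in period $i+n$, a maximizing choice and the law with density $\exp(g_{i+n}^{m+n}-W_{i+n}^{m+n})$; given the choice, this is the unique optimal law. Under this plan, $(\xi_i,\dots,\xi_{N-1})$ has density at most $e^r$ with respect to the product Wiener law.
\end{lemma}

Below, ``the optimal plan'' means the plan of Lemma~\ref{lem:rec}.

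\subsection{Unpaid Effort and Time Inconsistency}
Let $V_i=\Phi_i(0)$ and $U_i=\Phi_i(1)$, with $V_N=U_N=0$. These are the values of the same continuation, as perceived at the time and one period beforehand. By Lemma~\ref{lem:rec}, the record that the agent actually produces has conditional density $e^{\ell_i}$, where
\begin{equation}\label{eq:ell}
\ell_i=g_i-V_i,\qquad g_i=p_i+U_{i+1},\qquad |\ell_i|\le r,\qquad c_i=\E_i\ell_i\ge0.
\end{equation}
Summing over the periods gives
\begin{equation}\label{eq:identity}
\frac{\Cost-\Pay}{2\sigma^2}=-V_0+\E\sum_{i=1}^{N}(U_i-V_i).
\end{equation}
Exploitation therefore requires histories with $U_i>V_i$. At such a history, the agent would be glad to have the rest of the contract postponed by one period.

\section{Contract Design Problem without Choices}
Suppose first that rewards are triggered by progress alone. The following example shows what such rewards can do in the noiseless model of \cite{source}. Let $\gamma(u)=1/(1+u)$, and pay a prize of $32$ when progress first reaches the moving goal $t+9/2$. By the proof of \cite[Theorem~1]{source}, the cheapest plan that covers a distance $y$ in time $u$ has perceived cost $y^2/(u+u^2/2)$ and initial speed $y/(u+u^2/2)$. If progress at time $t$ equals $t$, then aiming to collect the prize after a delay $u$ is worth
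\[
\frac{32}{1+u}-\frac{(u+9/2)^2}{u+u^2/2}=\frac12-\frac{(u-3)^2(5u+9)}{2u(u+1)(u+2)}.
\]
The best delay is $u=3$, and its initial speed is $1$. Hence moving at unit speed obeys the agent's rule on all of $[0,T-3]$, however large $T$ is. With noise, no contract without choices has such an effect.

\begin{theorem}\label{thm:nochoice}
For every discount function, every $T$ and $h$, and every contract without choices,
\[
\Cost\le C_0:=4\sigma^2(r+2)\exp(4re^r+4).
\]
Consequently, $\E X_T\le\sqrt{C_0T}$.
\end{theorem}

The reason is that any outcome that the agent plans to bring about can also occur by luck, with at least $e^{-r}$ times the planned probability. The designer therefore cannot keep a reward within the agent's reach indefinitely without paying it.

The order $\sqrt T$ cannot be improved over the class of all discount functions. If $\gamma\equiv1$ and $R$ is paid exactly when $X_T\ge0$, then \eqref{eq:ell} gives $\E X_T=\sigma\sqrt{2T/\pi}\,\tanh(r/2)$.

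\section{Contract Design Problem with Choices}
A choice differs from a progress target because luck cannot make it on the agent's behalf. A student may pass an examination by chance, but cannot register for it by chance. We now allow all contracts, and write $\OPT_h(T)$ for the supremum of $\E X_T$ over them. Define
\[
\chi(v)=v-1+e^{-v},\qquad r^*=\inf_{v>0}\frac{v^{k+1}}{\chi(v)^k},\qquad R^*=2\sigma^2r^*.
\]

\begin{theorem}\label{thm:main}
Assume generalized hyperbolic discounting \eqref{eq:ghyp}.
\begin{enumerate}
\item If $R\le R^*$, then $\Cost\le\Pay$ for every contract and all $T$ and $h$. In particular, $\OPT_h(T)\le\sqrt{RT}$.
\item If $R<R^*$, then $c\,T^{1/(2k+2)}\le\OPT_h(T)\le C\,T^{1/(2k+2)}$.
\item If $R>R^*$, then $c\,T\le\OPT_h(T)\le\sqrt{RT(1+\mu T)}$.
\end{enumerate}
Parts \textup{(b)} and \textup{(c)} hold for all $T\ge T_0$ and $h\le h_0$, where $c,C,T_0,h_0>0$ depend only on $R,\sigma,\lambda,\mu$. Their lower bounds are achieved with $|\mathcal A|=2$.
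\end{theorem}

By \eqref{eq:CS}, the contract in (c) has $\Cost\ge c^2T$, although $\Pay\le R$. Thus exploitation is either impossible or unbounded. The bound $\sqrt{RT}$ in (a) is the limit of reward splitting found in \cite{source}. Above the threshold, a designer who sees only noisy progress exceeds that limit by a factor of order $\sqrt T$.

Since $\chi(v)\le v^2/2$ and $\chi(v)\sim v^2/2$ as $v\to0$, we have $R^*=0$ for $k<1$ and $R^*=4\sigma^2$ for $k=1$. Since $\chi(v)<v$, the threshold is non-decreasing in $k$. Hyperbolic discounting is therefore a boundary case. Enough noise protects an agent with $\mu\ge\lambda$, while no amount of noise protects an agent with $\mu<\lambda$.

The formula for $R^*$ has the following interpretation. Consider a test that is passed by luck with a small probability $\zeta$, followed by a prize $r$ whose delay reduces its perceived value to $v$. To first order in $\zeta$, the agent spends $\zeta e^v\chi(v)$ on the test and expects a perceived prize of $\zeta e^vv$. Postponing the test discounts the cost at rate $\mu$, but discounts the prize only at rate $\mu(v/r)^{1/k}$. The agent prefers to postpone when $\chi(v)>v(v/r)^{1/k}$, and such a $v$ exists exactly when $r>r^*$.

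\subsection{Upper Bounds}
The main step is to show that no combination of repeated tests, partial payments, and further choices can lower this threshold.

\begin{lemma}\label{lem:key}
Assume \eqref{eq:ghyp} and $r\le r^*$. There is a constant $\kappa=\kappa(r,k)\ge0$, positive if $r<r^*$, such that
\[
V_i-U_i\ge\kappa\mu h\,U_i^{1+1/k}
\]
at every history of every contract.
\end{lemma}

Together with \eqref{eq:identity}, this gives Theorem~\ref{thm:main}(a). When $\kappa>0$, it also shows that maintaining a large perceived value drains the budget. The perceived value must then be small most of the time, which weakens incentives and leads to the exponent in (b).

\subsection{Application Contracts}
Both lower bounds come from one family of contracts. Its parameters are a time scale $b\ge1$, a wage rate $\omega\ge0$, a prize $r'>0$ with $r'+\omega T\le r$, an integer delay $n\ge1$, a probability $\zeta\in(0,1]$, and a number $\eta\in(0,1/2]$. The designer keeps a \emph{score} of recent progress,
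\[
S_0=0,\qquad S_{i+1}=e^{-h/b}\bigl(S_i+Y_i/\sqrt b\bigr),
\]
and uses the increasing function $\phi(s)=1-\eta/(1+e^s)$, whose values lie in $(1-\eta,1)$.

In each period the agent may \emph{wait} or \emph{apply}, and only its first application counts. It receives $\omega h$ in every period before that application. If it applies in period $i$, it passes when $Y_i$ exceeds the level that is exceeded with probability $\zeta$ under zero effort; for $\zeta=1$ it always passes. After passing, it receives $r'\phi(S_i)$ in period $i+n$, provided that $i+n<N$. There are no other payments.

Before the application, $U_i$ depends on the history only through the score, so we write $U_i(s)$. The next lemma says that an agent who keeps postponing, but expects to apply soon, keeps working on its score.

\begin{lemma}\label{lem:apply}
Consider an application contract under any discount function, with $N\ge4$, and put $\bar v=r'd_n$. Suppose that the following hold for some $\epsilon,K>0$.
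\begin{enumerate}
\item In every period $i\le N/2$ and at every score, an agent that has not yet applied strictly prefers to wait.
\item $U_i(s)\ge3\epsilon\bar v$ for all $s$ and $1\le i\le N/2+1$.
\item $\omega h\sum_{j=1}^Nd_j\le\epsilon\bar v$ and $r'\gamma(Kb)\le\epsilon\bar v$.
\end{enumerate}
Then $\E X_T\ge c\,\sigma T\bar v/\sqrt b$, where $c>0$ depends only on $r,\eta,\epsilon,K$.
\end{lemma}

Above the threshold, a hard test makes the agent postpone at no expense to the designer. Below it, our contract pays a small wage for each postponement.

\subsection{Quasi-hyperbolic Case}
The standard discrete-time model of present bias \cite{laibson} has a threshold as well.

\begin{theorem}\label{thm:qh}
Let $h=1$ and $\gamma(u)=\beta\delta^u$ for $u>0$, where $0<\beta,\delta<1$. Let $r^\dagger$ be the unique positive solution $x$ of $\beta\delta(e^{\delta x}-1)=e^{\beta\delta x}-1$. If $r\le r^\dagger$, then $\Cost\le\Pay$ for every contract. If $r>r^\dagger$, then $\OPT_1(T)=\Theta(T)$ as $T\to\infty$.
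\end{theorem}

\section{Conclusion}
We studied which interventions can exploit a naive agent when progress is noisy and effort cost is quadratic. Rewards that depend on progress alone induce bounded total effort. Contracts with choices have a sharp budget threshold under generalized hyperbolic discounting: up to it they cannot exploit the agent, and above it they obtain linear progress from a fixed budget. In this model, a cap on the total reward is enough to prevent exploitation when $\mu\ge\lambda$. Removing the agent's choices, such as when to apply, keeps exploitation bounded for every discount function.

Some questions remain open. We have not determined the leading constants in Theorem~\ref{thm:main}, the growth rate at $R=R^*$, or the best dependence on $r$ in Theorem~\ref{thm:nochoice}. Our proofs rely on the entropy form of the cost. They do not cover other cost exponents, a sign constraint on effort, or contracts that use independent lotteries.

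\section{Proofs}
\subsection{Proof of Lemma~\ref{lem:rec}}
\begin{proof}
For a bounded function $g$ of the record, let $W=\log\int e^g\,d\Wi$, and let $Q_g$ have density $e^{g-W}$. Every law $Q$ satisfies
\[
\int g\,dQ-\KL(Q\|\Wi)=W-\KL(Q\|Q_g).
\]
Hence the left side has maximum $W$, attained only at $Q_g$. Backward induction in \eqref{eq:Phi} now gives \eqref{eq:rec} and the optimal plan. The bounds on $g_i^m$ and $W_i^m$ follow by the same induction, because $d_{m+1}\le d_m$ and $P_{i+1}=P_i+p_i\le r$. Finally, the logarithm of the joint density is
\[
\sum_n\bigl(g_{i+n}^{m+n}-W_{i+n}^{m+n}\bigr)
\le\sum_n\bigl(p_{i+n}+W_{i+n+1}^{m+n+1}-W_{i+n}^{m+n}\bigr)\le r.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:nochoice}}
\begin{proof}
Let $\E_i^0$ denote expectation given the history at period $i$ when all subsequent records are independent with law $\Wi$. As there are no choices, the records determine all payments. Put $L_{i,n}=\sum_{j=i}^{n-1}\ell_j$ for $i\le n\le N$. Under $\E_i^0$, the process $(e^{L_{i,n}})_n$ is a martingale with mean one, and it is the density process of the actual behavior.

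We first bound $\E_i^0[-L_{i,N}]$. The optimal plan for $V_j$ is a candidate in the definition of $U_j$. Using $d_n\ge d_{n+1}$, the nonnegativity of costs, and the density bound of Lemma~\ref{lem:rec}, we get
\[
V_j-U_j\le\E^{\mathrm{plan}}\sum_n(d_n-d_{n+1})(p_{j+n}-c_{j+n})
\le e^r\,\E_j^0\sum_n(d_n-d_{n+1})p_{j+n}.
\]
When we sum over $j>i$, the coefficients $d_n-d_{n+1}$ of any one payment add up to at most one. By \eqref{eq:ell},
\[
\E_i^0[-L_{i,N}]=V_i+\E_i^0\Bigl[\sum_{j>i}(V_j-U_j)-\sum_{j\ge i}p_j\Bigr]\le r+(e^r-1)r=re^r.
\]

We now pass to the actual behavior. The positive part of $L_{i,N}$ has $\E_i^0$-mean at most $\E_i^0e^{L_{i,N}}=1$, so its negative part has mean at most $re^r+1$. Let $M=4(re^r+1)$. Under zero effort, the event $L_{i,N}\le-M$ has probability at most $1/4$ by Markov's inequality. The event $\max_nL_{i,n}\ge\log4$ has probability at most $1/4$ by the maximal inequality. Outside these two events, the density $e^{L_{i,N}}$ is at least $e^{-M}$. Thus, under the actual behavior and from every history,
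\begin{equation}\label{eq:stop}
\Pr\bigl(\max\nolimits_nL_{i,n}<\log4\bigr)\ge\tfrac12e^{-M}.
\end{equation}

Set $\tau_0=0$, and let $\tau_{j+1}$ be the first $n\in(\tau_j,N]$ with $L_{\tau_j,n}\ge\log4$, if there is one. Let $\nu$ be the number of times so defined, including $\tau_0$. By \eqref{eq:stop}, $\E\nu\le2e^M$. Since $\ell_j\le r$, we have $L_{0,N}\le\nu(r+\log4)$. Therefore
\[
\Cost=2\sigma^2\,\E L_{0,N}\le4\sigma^2(r+2)e^M.
\]
The bound on progress follows from \eqref{eq:CS}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:key}}
\begin{proof}
Put $q=1+1/k$, so that $\gamma'=-\mu\gamma^q$.

\emph{Step 1: the effect of a delay.} Under the optimal plan for $\Phi_i(m)$, define
\[
J_i^m=\E^{\mathrm{plan}}\sum_n\Bigl(\frac{d_{m+n}}{d_m}\Bigr)^q(p_{i+n}-c_{i+n}).
\]
The optimal plans have payments and costs in $[0,r]$ in each period. Their objectives in \eqref{eq:Phi} are therefore smooth and uniformly Lipschitz functions of the distance $m$, and $\Phi_i$ is their pointwise maximum. So $\Phi_i$ is Lipschitz. Wherever it is differentiable, its derivative equals that of the plan that attains the maximum. Hence
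\begin{equation}\label{eq:env}
\Phi_i'(m)=-\mu h\,d_m^{\,q}J_i^m\qquad\text{for almost every }m>0.
\end{equation}
This step holds for all $k>0$ and all $r$.

It now suffices to prove $J_i^m\ge\kappa(W_i^m)^q$. Indeed, this gives $\Phi_i'\le-\kappa\mu h\Phi_i^q\le0$, and integration over $[0,1]$ yields the lemma.

\emph{Step 2: the critical value.} Since $0<r\le r^*$, we have $k\ge1$ and $1<q\le2$. The definition of $r^*$ is equivalent to
\[
(r^*)^{1-q}=\sup_{v>0}\chi(v)/v^q.
\]
Suppose that $q<2$. The derivative of $\chi(v)/v^q$ has the sign of $v\chi'(v)-q\chi(v)$. This function vanishes at $0$, and its derivative is
\[
(1-e^{-v})\Bigl(\frac{v}{e^v-1}-(q-1)\Bigr).
\]
As $v/(e^v-1)$ decreases from $1$ to $0$, the function first increases and then decreases to $-\infty$. Thus $\chi(v)/v^q$ increases up to a unique maximizer $v_*>0$. From $\chi(v_*)<v_*$ we get $v_*<r^*$. Moreover,
\[
qv_*^2/2\ge q\chi(v_*)=v_*(1-e^{-v_*})\ge v_*^2-v_*^3/2,
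\]
so $v_*\ge2-q$. If $q=2$, then $r^*=2$ and we set $v_*=0$.

\emph{Step 3: a comparison function.} If $r=r^*$, let $\bar r=r^*$. Otherwise choose $\bar r\in[r,r^*)$. Put $\kappa=\bar r^{1-q}-(r^*)^{1-q}$, and take $\bar r$ so close to $r^*$ that $\bar r>v_*$ and $\kappa qv_*^{q-1}\le e^{-v_*}$. On $[0,\bar r]$, define
\[
G(v)=\begin{cases}\chi(v)+\kappa v^q&v\le v_*,\\ \bar r^{1-q}v^q&v\ge v_*,\end{cases}
\qquad F(v)=v-G(v).
\]
These functions are continuously differentiable and have the following properties.
\begin{enumerate}[label=(\roman*)]
\item $F\ge0$ on $[0,\bar r]$, and $F$ is non-decreasing on $[0,v_*]$.
\item $G(v)/v^q$ is non-decreasing and at least $\kappa$.
\item $F(v)$ is a concave function of $e^{-v}$.
\end{enumerate}
Properties (i) and (ii) follow from Step~2 and the choice of $\bar r$.

Property (iii) amounts to $F'+F''\le0$ on each of the two pieces. On both pieces, $F$ differs from its version with $\kappa=0$ by $-\kappa v^q$, which only lowers $F'+F''$. So we may take $\kappa=0$. Then $F'+F''=0$ for $v<v_*$, while for $v>v_*$,
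\begin{equation}\label{eq:FF}
F'+F''=1-q(r^*)^{1-q}\bigl(v^{q-1}+(q-1)v^{q-2}\bigr).
\end{equation}
For $q=2$, this equals $-v$. For $q<2$, it equals $-\Delta'-\Delta''$, where $\Delta(v)=(r^*)^{1-q}v^q-\chi(v)$. The function $\Delta$ has a minimum at $v_*$, so the right side of \eqref{eq:FF} is nonpositive there. The expression in parentheses has derivative $(q-1)v^{q-3}(v-2+q)$, which is nonnegative for $v\ge v_*\ge2-q$. This proves (iii).

\emph{Step 4: backward induction.} We show that, at every history and for every $m\ge0$,
\begin{equation}\label{eq:IH}
J_i^m+s\ge G(W_i^m+s)\qquad\text{for all }s\in[0,P_i].
\end{equation}
By Lemma~\ref{lem:rec}, all arguments of $F$ and $G$ below lie in $[0,r]$. For $i=N$, the claim is $F(s)\ge0$.

Assume the claim for period $i+1$. Abbreviate $W=W_i^m$, $J=J_i^m$, $\tilde W=W_{i+1}^{m+1}$, $\tilde J=J_{i+1}^{m+1}$, and $\rho=d_{m+1}/d_m\le1$. We first prove
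\begin{equation}\label{eq:mid}
\rho^q\tilde J+t\ge G(\rho\tilde W+t)\qquad\text{for all }t\in[0,P_{i+1}].
\end{equation}
If $\tilde W=0$, then $\tilde J\ge G(0)=0$, and \eqref{eq:mid} follows from $F\ge0$. Let $\tilde W>0$. If $\rho\tilde W+t\le v_*$, the hypothesis with $s=0$, property (ii), and property (i) give in turn
\[
\rho^q\tilde J+t\ge\rho^qG(\tilde W)+t\ge G(\rho\tilde W)+t\ge G(\rho\tilde W+t).
\]
If $\rho\tilde W+t>v_*$, consider $H(x)=(\bar r^{1-q}(x+t)^q-t)/x^q$. For $0<x\le\bar r-t$,
\[
H'(x)=qt\,x^{-q-1}\Bigl(1-\Bigl(\frac{x+t}{\bar r}\Bigr)^{q-1}\Bigr)\ge0.
\]
The hypothesis with $s=t$ then gives
\[
\rho^q\tilde J\ge(\rho\tilde W)^qH(\tilde W)\ge(\rho\tilde W)^qH(\rho\tilde W)=G(\rho\tilde W+t)-t.
\]
This proves \eqref{eq:mid}.

Let $g=p_i+\rho\tilde W$, and let $\E^*$ be expectation over the record of period $i$ under the optimal plan. Its density is $e^{g-W}$, so its cost is $\E^*g-W$ and $\E^*e^{-g}=e^{-W}$. Using \eqref{eq:mid} with $t=s+p_i$, and then (iii) with Jensen's inequality, we obtain
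\begin{align*}
J+s&=\E^*[\,s+p_i+\rho^q\tilde J\,]-\E^*g+W\\
&\ge W+s-\E^*F(g+s)\ \ge\ W+s-F(W+s)=G(W+s).
\end{align*}
This completes the induction. Taking $s=0$ in \eqref{eq:IH} and using (ii) gives $J_i^m\ge\kappa(W_i^m)^q$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:apply}}
\begin{proof}
\emph{Step 1: the value of a higher score.} Fix $i\ge1$ and $s$, and take the optimal plan for $U_i(s)$, viewed as a rule based on the records from period $i$ onward. Let $i+j$ be the random period in which it applies. Put $\Lambda=r'd_{1+j+n}$ if the prize is paid and $\Lambda=0$ otherwise, so that $0\le\Lambda\le\bar v$.

Use the same rule from another score $s'$. Costs, wages, $j$, and $\Lambda$ are unchanged, and the score at the application is shifted by $e^{-jh/b}(s'-s)$. Therefore
\[
U_i(s')-U_i(s)\ge\E^{\mathrm{plan}}\Bigl[\Lambda\Bigl(\phi\bigl(S_{i+j}+e^{-jh/b}(s'-s)\bigr)-\phi(S_{i+j})\Bigr)\Bigr].
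\]
This holds for all $s$ and $s'$, and $0<\phi'\le1$. Hence $U_i$ is non-decreasing and $r$-Lipschitz, and wherever it is differentiable,
\begin{equation}\label{eq:slope}
U_i'(s)\ge\E^{\mathrm{plan}}\bigl[\Lambda e^{-jh/b}\phi'(S_{i+j})\bigr].
\end{equation}

Now let $i\le N/2+1$. Condition (b) and the first part of (c) give $\E^{\mathrm{plan}}\Lambda\ge2\epsilon\bar v$. By the second part of (c), $\Lambda\le\epsilon\bar v$ when $jh>Kb$. So the event $jh\le Kb$ contributes at least $\epsilon\bar v$ to $\E^{\mathrm{plan}}\Lambda$.

Put $x=\sqrt{2Ke^r/\epsilon}$. By Kolmogorov's inequality and the density bound of Lemma~\ref{lem:rec}, the event
\[
\max_{l:\ lh\le Kb}|Y_i+\dots+Y_{i+l-1}|>x\sqrt b
\]
has probability at most $e^rK/x^2=\epsilon/2$ under the plan. Outside this event, summation by parts gives $|S_{i+j}|\le|s|+2x$ whenever $jh\le Kb$. As $\Lambda\le\bar v$, inequality \eqref{eq:slope} yields
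\begin{equation}\label{eq:slope2}
U_i'(s)\ge\tfrac12\epsilon\bar v\,e^{-K}\min_{|y|\le|s|+2x}\phi'(y)\qquad\text{for almost every }s.
\end{equation}

\emph{Step 2: actual progress.} In a period before the application, $g_i=\omega h+U_{i+1}(S_{i+1})$ is a bounded Lipschitz function of $Y_i$. Gaussian integration by parts and \eqref{eq:ell} give
\begin{equation}\label{eq:stein}
\E_iY_i=\frac{he^{-h/b}}{\sqrt b}\,\E_iU_{i+1}'(S_{i+1})\in\Bigl[0,\frac{hr}{\sqrt b}\Bigr].
\end{equation}
In the period of the application, $g_i$ is a non-decreasing function of $Y_i$, and afterwards it does not depend on the current record. Thus $\E_iY_i\ge0$ in every period.

By (a), formula \eqref{eq:stein} applies for all $i\le N/2$. For such $i$, split each $Y_l$ in
\[
S_{i+1}=b^{-1/2}\sum_{l\le i}e^{-(i+1-l)h/b}Y_l
\]
into its conditional mean and a martingale difference. The means contribute between $0$ and $(hr/b)\sum_{l\ge1}e^{-lh/b}\le r$. Each martingale difference has variance at most $e^rh$, so their contribution has variance at most $(e^rh/b)\sum_{l\ge1}e^{-2lh/b}\le e^r$. Hence $\E|S_{i+1}|\le r+e^{r/2}$, and $|S_{i+1}|\le2(r+e^{r/2})$ with probability at least $1/2$.

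The variable $S_{i+1}$ has a density, and $e^{-h/b}\ge e^{-1}$. So \eqref{eq:slope2} and \eqref{eq:stein} give $\E Y_i\ge2c\,h\bar v/\sqrt b$ for $i\le N/2$, with $c=c(r,\eta,\epsilon,K)>0$. Summing over $i$ proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Put $q=1+1/k$. Constants depend only on $R,\sigma,\lambda,\mu$ and may change from line to line.

\emph{Part (a).} Lemma~\ref{lem:key} gives $U_i\le V_i$. The claims follow from \eqref{eq:identity} and \eqref{eq:CS}.

\emph{Upper bound in (b).} Here $1<q\le2$ and $\kappa>0$. Since $\Cost\ge0$, identity \eqref{eq:identity} gives $\E\sum_{i\ge1}(V_i-U_i)\le r$. By Lemma~\ref{lem:key}, $h\,\E\sum_{i\ge1}U_i^q\le C$. Let $M_i=\max(g_i,V_i)$. We have $g_i=p_i+U_{i+1}$ and $V_i=U_i+(V_i-U_i)$. The terms $p_i$ and $V_i-U_i$ lie in $[0,r]$ and have bounded expected sums, and $V_0\le r$. As $h\le1$, it follows that
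\begin{equation}\label{eq:Mq}
h\,\E\sum_iM_i^q\le C.
\end{equation}

Let $\theta=(1+q)/2$ and $\epsilon=T^{-1/q}$. Define $f$ on $[0,\infty)$ by $f(0)=f'(0)=0$ and $f''(v)=\epsilon^{\theta-1}(\epsilon+v)^{-\theta}$. Then $0\le f'\le1/(\theta-1)$, and $f''$ is decreasing. Using $g_i\le p_i+V_{i+1}$ and Taylor's theorem, we get
\[
f(V_{i+1})+\frac{p_i}{\theta-1}\ge f(g_i)\ge f(V_i)+f'(V_i)\ell_i+\tfrac12f''(M_i)\ell_i^2.
\]
Because $\E_i\ell_i\ge0$ and $V_N=0$, summation gives
\begin{equation}\label{eq:QV}
\E\sum_if''(M_i)\ell_i^2\le\frac{2r}{\theta-1}.
\end{equation}

Zero effort gives $Y_i$ mean zero, that is, $\E_i[Y_ie^{-\ell_i}]=0$. Hence $\E_iY_i=\E_i[Y_i(1-e^{-\ell_i})]\le e^r\E_i|Y_i\ell_i|$. Write $Y_i=\sqrt h\,Z_i$. By the Cauchy--Schwarz inequality and \eqref{eq:QV},
\[
\E X_T\le C\Bigl(h\,\E\sum_i\frac{Z_i^2}{f''(M_i)}\Bigr)^{1/2}
\le C\Bigl(h\,\E\sum_iZ_i^2\bigl(\epsilon+\epsilon^{1-\theta}M_i^\theta\bigr)\Bigr)^{1/2}.
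\]
Each absolute moment of $Z_i$ is at most $e^r$ times that of a standard normal variable. Thus $h\,\E\sum_iZ_i^2\le CT$. Since $\theta<q$, H\"older's inequality and \eqref{eq:Mq} give $h\,\E\sum_iZ_i^2M_i^\theta\le CT^{1-\theta/q}$. Finally,
\[
\epsilon T=\epsilon^{1-\theta}T^{1-\theta/q}=T^{1/(k+1)},
\]
so $\E X_T\le CT^{1/(2k+2)}$.

\emph{Lower bound in (b).} Here $k\ge1$. Take the application contract with
\[
\zeta=1,\quad\eta=\tfrac12,\quad r'=\frac r2,\quad\omega=\frac{r'}T,\quad b=\bigl((k+2)\lambda^{-k}T\bigr)^{1/(k+1)},\quad n=\lceil b/h\rceil.
\]
Let $T$ be large enough that $b\ge2k$ and that every application in a period $i\le N/2+1$ is paid before the horizon. We check the conditions of Lemma~\ref{lem:apply}.

Applying at once with score $s$ is worth $r'd_n\phi(s)$. Waiting for one period with zero effort and then applying is worth
\[
\omega h+r'd_{n+1}\,\mathrm{E}\,\phi\bigl(e^{-h/b}(s+\sqrt{h/b}\,Z)\bigr),
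\]
where the expectation is over a standard normal $Z$. Since $|y\phi'(y)|\le1$ and $|\phi''|\le1$, this expectation is at least $\phi(s)-3h/(2b)$. Also, $d_n-d_{n+1}\le h|\gamma'(nh)|\le khd_n/b$ and $d_n\le(\lambda b)^{-k}$. The loss in prize value from waiting is therefore less than
\[
r'(k+2)\lambda^{-k}b^{-k-1}h=\omega h,
\]
and condition (a) holds.

Next, $U_i(s)\ge r'd_{n+1}/2\ge\bar v/4$, so condition (b) holds with $\epsilon=1/12$. The quantity $\bar v$ is of order $b^{-k}$, that is, of order $T^{-k/(k+1)}$, whereas
\[
\omega h\sum_{j=1}^Nd_j\le\frac{r'\log(1+\lambda T)}{\lambda T}.
\]
In addition, $\gamma(24b)/d_n\to24^{-k}<1/12$ as $T\to\infty$, uniformly in $h$. So condition (c) holds with $K=24$ for large $T$. Lemma~\ref{lem:apply} gives $\E X_T\ge c\,Tb^{-k-1/2}$, which is of order $T^{1/(2k+2)}$.

\emph{Upper bound in (c).} An optimal plan has nonnegative value, so $\E^{\mathrm{plan}}\sum_nd_{m+n}c_{i+n}\le r$. As $d_{m+n}^{\,q}\le d_{m+n}$, formula \eqref{eq:env} gives $\Phi_i'\le\mu hr$, and hence $U_i-V_i\le\mu hr$. By \eqref{eq:identity}, $\Cost\le R(1+\mu T)$. Now apply \eqref{eq:CS}.

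\emph{Lower bound in (c).} Since $r>r^*$, there is a $v>0$ with $\chi(v)>r^{1-q}v^q$. As $\chi(v)<v$, we have $v<r$, so we can choose $u>0$ with $r\gamma(u)=v$. The function
\[
\Psi(t)=\gamma(t)\Bigl(\exp\frac{r\gamma(t+u)}{\gamma(t)}-1\Bigr)
\]
satisfies $\Psi'(0)=\mu e^v(\chi(v)-r^{1-q}v^q)>0$. Fix $t_0>0$ with $\Psi(t_0)>\Psi(0)$.

Take the application contract with $b=1$, $\omega=0$, $r'=r$, and $n=\lceil u/h\rceil$, and put $m=\lceil t_0/h\rceil$. By \eqref{eq:rec}, an application made $j$ periods from now for the prize $rx$ has perceived value
\[
A_j(x)=d_j\log\Bigl(1+\zeta\bigl(\exp(rx\,d_{j+n}/d_j)-1\bigr)\Bigr).
\]
As $(\zeta,\eta,h)\to0$, we have $A_m(1-\eta)/\zeta\to\Psi(t_0)$ and $A_0(1)/\zeta\to\Psi(0)$. We can therefore fix $\zeta$, $\eta$, and $h_0$ such that
\begin{equation}\label{eq:postpone}
A_m(1-\eta)>A_0(1)
\end{equation}
for all $h\le h_0$.

Let $T\ge2(t_0+u+3)$, so that $N/2+m+n\le N-1$. In a period $i\le N/2$, applying at once is worth at most $A_0(1)$. Waiting for $m$ periods with zero effort and then applying is worth at least $A_m(1-\eta)$. This gives condition (a) of Lemma~\ref{lem:apply}. For $1\le i\le N/2+1$, the plan that applies in period $i+m-1$ shows that
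\[
U_i(s)\ge A_m(1-\eta)>\log(1-\zeta+\zeta e^{\bar v})\ge\zeta\bar v.
\]
So condition (b) holds with $\epsilon=\zeta/3$. Since $\bar v\ge r\gamma(u+1)$ and $\gamma$ tends to zero, condition (c) holds for a constant $K$. The lemma gives $\E X_T\ge cT$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:qh}}
\begin{proof}
By strict convexity of $y\mapsto y^{1/\beta}$, the ratio $(e^{\delta x}-1)/(e^{\beta\delta x}-1)$ increases strictly from $1/\beta$ to $\infty$ on $x>0$. Hence $r^\dagger$ is well defined, and for $x\ge0$,
\begin{equation}\label{eq:qh}
\beta\delta(e^{\delta x}-1)\le e^{\beta\delta x}-1\quad\Longleftrightarrow\quad x\le r^\dagger.
\end{equation}

Let $r\le r^\dagger$. The values $W_i^m$ do not depend on $m\ge1$. With $x=W_{i+1}^1\in[0,r]$, recursion \eqref{eq:rec} reads
\[
U_i=\max_{a_i}\ \beta\delta\log\int e^{p_i+\delta x}\,d\Wi,\qquad V_i=\max_{a_i}\ \log\int e^{p_i+\beta\delta x}\,d\Wi.
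\]
Multiply the inequality in \eqref{eq:qh} by $e^{p_i}$ and add $\beta\delta(e^{p_i}-1)\le e^{p_i}-1$. This gives $\beta\delta(e^{p_i+\delta x}-1)\le e^{p_i+\beta\delta x}-1$. Integrating, and using $\beta\delta\log(1+y)\le\log(1+\beta\delta y)$ for $y\ge0$, we obtain $U_i\le V_i$. By \eqref{eq:identity}, $\Cost\le\Pay$.

Let $r>r^\dagger$. Use the contract from the proof of Theorem~\ref{thm:main}(c) with $m=n=1$. As $(\zeta,\eta)\to0$, we have $A_1(1-\eta)/\zeta\to\beta\delta(e^{\delta r}-1)$ and $A_0(1)/\zeta\to e^{\beta\delta r}-1$. By \eqref{eq:qh}, inequality \eqref{eq:postpone} holds for small $\zeta$ and $\eta$, and the rest of that proof gives $\E X_T\ge cT$ for large $T$. Conversely, $c_i\le r$ in each of the $T$ periods, so \eqref{eq:CS} gives $\E X_T\le\sqrt R\,T$.
\end{proof}

\end{document}
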